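\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RV}{\mathcal{RV}}
\newcommand{\MRV}{\mathcal{MRV}}

\begin{document}

\title[Heavy-tail risks with Weibullian elliptical copula]
{A Short Proof of the Tail Asymptotics of Heavy-Tail Risks with Weibullian Elliptical Copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

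\begin{abstract}
We study non-negative risks with tail equivalent, regularly varying margins, joined by an
elliptical copula with positive definite correlation matrix and Weibullian-type radius. Wang and
Ling (2024) derived their joint tail asymptotics from Hashorva's theorem on type I elliptical
vectors, results on random scaling, and second-order quantile expansions. We give a direct proof
that uses none of these. One application of dominated convergence yields both the marginal and the
joint elliptical tail, and substituting the first into the second gives the result. The growth
condition previously imposed on the slowly varying function is not needed. We also correct the
constants for tail sets that involve only some of the coordinates, and deduce multivariate regular
variation on the sub-cones of $[0,\infty]^d$.
\end{abstract}

\maketitle

\section{Introduction}

Large losses in insurance and finance are often modelled by regularly varying distributions, with a
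copula describing how the losses depend on each other. A basic task is then to approximate the
probability that several of them are large together. \citet{DF2024} did this for the Gaussian
copula, and \citet{WL2024} extended their result to the following class of elliptical copulas.

Let $d\ge2$ and consider the elliptical random vector
\begin{equation}\label{Eq:Z}
 \vk Z=RA\vk U .
\end{equation}
Here $\Sigma=AA^\top\in\R^{d\times d}$ is a positive definite correlation matrix, $\vk U$ is uniform
on the unit sphere of $\R^d$, and the radius $R>0$ is independent of $\vk U$. We assume throughout
that $R$ is of \emph{Weibullian type}, that is,
\begin{equation}\label{Eq:R}
 \pk{R>r}\sim Cr^\beta\exp(-Lr^\gamma),\qquad r\to\infty,
\end{equation}
for some $C,L,\gamma>0$ and $\beta\in\R$. No density is assumed. For a risk $\vk X$ with the copula
of $\vk Z$ and tail equivalent, regularly varying margins, the main theorem of
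\citet[Theorem 3.1]{WL2024} gives the exact asymptotics of $\pk{X_j>tx_j,\ j\in S}$ as $t\to\infty$.

Their proof has four stages. The tail of $Z_1$ is taken from results on products with a Beta
variable. Its quantiles are expanded to second order. The joint tail of $\vk Z$ is taken from
\citet[Theorem 3.1]{H2007} and adapted to these quantiles. Further Taylor expansions then combine
the pieces. The main analytic work lies in the quoted theorem, which covers radii in the Gumbel
max-domain of attraction. That paper also underlies the joint tail formula under \eqref{Eq:R} in
\citet{H2009}, and the product-of-powers limit for ratios of survival copulas in
\citet[Theorem 4.1]{H2010}. Example 3 of the latter treats the bivariate diagonal case of our
problem, again by expanding a quantile. The recently revised \citet{H2026} proves a joint tail
theorem that also allows Dirichlet angular laws. Its tools include localisation, the self-neglecting
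property of the auxiliary function, and rapid variation and Potter bounds.

In this paper we prove the theorem of Wang and Ling directly from \eqref{Eq:R}. Three observations
keep the proof short.
\begin{enumerate}
\item A ray from the origin meets the exceedance region in a half-line or not at all. So $R$ enters
only through its tail, and we may compute with an explicit density.
\item After a diagonal change of variables, the inequality $x^c-1\ge c\log x$ dominates this density
on the whole region, for every $\gamma>0$. There is no localisation and no remainder to estimate.
The marginal tail is the case $|S|=1$ of the same computation.
\item At thresholds $z_j$, the exponential part of the answer is a product of powers of
$\exp(-Lz_j^\gamma)$. The marginal tail gives these factors directly, so no second-order expansion
of $z_j$ is needed.
\end{enumerate}
The contribution is this route, which also removes a growth condition on the margins. The elliptical
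estimate itself (Proposition \ref{Prop}) is in substance known, from \citet{H2007,H2009} and, for
one coordinate, from \citet[Theorem 12.3.1]{Berman1992}. The quadratic programme and the two scales
in the change of variables are those of \citet{HH2003} and \citet{H2007}, and belong to Laplace's
method at a boundary point \citep{Breitung1994}. Replacing a factor by a tail equivalent one is a
standard device for products of independent variables. Our domination is an explicit counterpart of
a Potter bound. It uses the form of \eqref{Eq:R}, and we do not reprove Hashorva's theorems for
general radii.

Section \ref{sec:pre} sets up the model and states the elliptical estimate. Section \ref{sec:main}
contains the two theorems and compares them with the statements of Wang and Ling. Examples follow in
Section \ref{sec:ex} and concluding comments in Section \ref{sec:con}. The proofs are in Section
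\ref{sec:proofs}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
Put $\II=\{1,\dots,d\}$. For $I\subseteq\II$, the symbols $\vk y_I$ and $\Sigma_{II}$ denote the
subvector and the submatrix with indices in $I$. Inequalities between vectors hold coordinatewise.
We use $|\cdot|$ for cardinality, determinant and Euclidean length, and set
$\norm{\vk y}^2=\vk y^\top\Sigma^{-1}\vk y$. For a distribution function $F$, let $\overline F=1-F$
and $F^\leftarrow(p)=\inf\{x:F(x)\ge p\}$. The class of regularly varying functions of index $\tau$
is $\RV_\tau$. Unspecified limits refer to $t\to\infty$.

\subsection{Elliptical copula with Weibullian-type radius}
The rows of $A$ are unit vectors, so every $Z_j$ has the law of $RU_1$. Its distribution function
$G$ is continuous, because $U_1$ has no atoms. A risk with margins $F_1,\dots,F_d$ and the copula of
$\vk Z$ can therefore be realised as
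\begin{equation}\label{Eq:X}
 X_j=F_j^\leftarrow(G(Z_j)),\qquad j\in\II .
\end{equation}
We assume that, for some $\alpha,c_1,\dots,c_d>0$ and a slowly varying function $\ell$,
\begin{equation}\label{Eq:F}
 \overline F_j(t)\sim c_j\overline F_1(t),\qquad \overline F_1(t)=(t^\alpha\ell(t))^{-1}.
\end{equation}
The $F_j$ need not be continuous. We take $\vk X\ge\vk 0$. This loses nothing for exceedance
probabilities, since passing to the positive part of $\vk X$ preserves the model and the events
$\{X_j>x\}$, $x>0$.

\subsection{Tail set, threshold and tail probability}
For non-empty $S\subseteq\II$ and $\vk x_S\in(0,\infty)^S$, define the tail set
\[
 A_{\vk x_S}=\{\vk y\in[0,\infty]^d:\vk y_S>\vk x_S\}.
\]
For large $t$, choose thresholds $z_j=z_j(t)$ with $\overline G(z_j)=\overline F_j(tx_j)$. By
\eqref{Eq:X}, the event $\{X_j>tx_j\}$ equals $\{G(Z_j)>G(z_j)\}$. It is contained in $\{Z_j>z_j\}$
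and has the same probability. Hence
\begin{equation}\label{Eq:transform}
 \pk{\vk X\in tA_{\vk x_S}}=\pk{X_j>tx_j,\ j\in S}=\pk{\vk Z_S>\vk z_S}.
\end{equation}

The constants in the answer come from a quadratic programme. The next lemma is a dual form of a
well-known statement \citep[Proposition 2.1]{HH2003}, and we include its proof.

\begin{lemma}\label{Lem}
For non-empty $S\subseteq\II$, the function $\phi(\vk h)=2\,\vk 1^\top\vk h-\vk h^\top\Sigma\vk h$
has a unique maximiser $\vk h$ among the vectors in $[0,\infty)^d$ that vanish outside $S$. Put
\[
 I=\{j:h_j>0\},\qquad \vk e=\Sigma\vk h,\qquad \lambda=\sum_{j\in I}h_j .
\]
Then $I\ne\emptyset$, $\vk e_I=\vk 1_I$, $\vk e_S\ge\vk 1_S$, $\vk h_I=\Sigma_{II}^{-1}\vk 1_I$ and
$\lambda=\norm{\vk e}^2=\phi(\vk h)$. Moreover, $\vk e_S$ is the unique minimiser of
$\vk y_S^\top\Sigma_{SS}^{-1}\vk y_S$ over $\vk y_S\ge\vk 1_S$, and the minimum is $\lambda$.
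\end{lemma}

Let $k=|I|$ and $J_0=\{j\in S\setminus I:e_j=1\}$. For a centred Gaussian vector $\vk Y$ with
covariance matrix $\Sigma$, put $p=\pk{\vk Y_{J_0}>\vk 0\mid\vk Y_I=\vk 0}>0$, with $p=1$ if $J_0$
is empty. Define
\begin{equation}\label{Eq:const}
\begin{gathered}
 \Upsilon=C(\gamma L)^{1-(d+k)/2}\,
 \frac{\Gamma(d/2)\,2^{d/2-1}\,p}{(2\pi)^{k/2}|\Sigma_{II}|^{1/2}\prod_{j\in I}h_j},\qquad
 \delta=\beta+\gamma\Big(1-\frac{d+k}2\Big),\\
 \beta^*=\frac{\delta+k}2,\qquad \theta_j=h_j\lambda^{\gamma/2-1},\qquad
 \kappa=\sum_{j\in I}\theta_j=\lambda^{\gamma/2}.
\end{gathered}
\end{equation}
We attach the label $S$ to these quantities when the set varies.

\begin{proposition}\label{Prop}
Assume \eqref{Eq:Z} and \eqref{Eq:R}, and let $S\subseteq\II$ be non-empty. Let $z_j=z_j(t)$,
$j\in S$, be any thresholds such that $u=\min_{j\in S}z_j\to\infty$ and each $z_j^\gamma-u^\gamma$
has a finite limit. Then
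\[
 \pk{\vk Z_S>\vk z_S}\sim\Upsilon\lambda^{\beta^*}u^{\delta}
 \prod_{j\in I}\exp(-\theta_jLz_j^\gamma).
\]
\end{proposition}

If $S=\{j\}$, then $I=S$ and $h_j=\lambda=\theta_j=p=1$. So the proposition contains the marginal
tail
\begin{equation}\label{Eq:margin}
 \overline G(z)\sim C'z^{\beta'}\exp(-Lz^\gamma),\qquad z\to\infty,
\end{equation}
where
\[
 C'=\Upsilon_{\{j\}}=\frac{C\,\Gamma(d/2)}{2\sqrt\pi}\Big(\frac2{\gamma L}\Big)^{(d-1)/2},\qquad
 \beta'=\delta_{\{j\}}=\beta-\frac{\gamma(d-1)}2 .
\]

\subsection{Regular variation}
We use two textbook facts \citep[Proposition 1.3.6 and Theorem 1.5.12]{BGT1987}. First,
$\log\ell(t)=o(\log t)$ for every slowly varying $\ell$. Second, every $a\in\RV_\tau$ with $\tau>0$
has an asymptotic inverse $b\in\RV_{1/\tau}$, meaning that $a(b(t))\sim b(a(t))\sim t$.

Let $y_{(i)}$ be the $i$-th largest coordinate of $\vk y$, and consider the sub-cones
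\[
 \EE_d^{(i)}=\{\vk y\in[0,\infty]^d:y_{(i)}>0\},\qquad 1\le i\le d .
\]

\begin{definition}\label{Def}
Let $b\in\RV_{1/\tau}$, and let $\nu$ be a non-zero Borel measure on $\EE_d^{(i)}$ that is finite on
each set $O_\varepsilon=\{\vk y:y_{(i)}>\varepsilon\}$, $\varepsilon>0$. We write
$\vk X\in\MRV(\tau,b,\nu,\EE_d^{(i)})$ if $t\,\pk{\vk X/b(t)\in B}\to\nu(B)$ for every Borel set $B$
that lies in some $O_\varepsilon$ and satisfies $\nu(\partial B)=0$.
\end{definition}

\section{Main results}\label{sec:main}

In both theorems $\vk X\ge\vk 0$ is given by \eqref{Eq:Z} and \eqref{Eq:X}, with $\Sigma$ a positive
definite correlation matrix. The exponent $\gamma>0$ and the slowly varying function $\ell$ are
arbitrary.

\begin{theorem}\label{Thm1}
Assume \eqref{Eq:R} and \eqref{Eq:F}. For every non-empty $S\subseteq\II$ and
$\vk x_S\in(0,\infty)^S$,
\begin{equation}\label{Eq:main}
 \pk{\vk X\in tA_{\vk x_S}}\sim\Upsilon_S\lambda_S^{\beta_S^*}
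 \Big(\frac{\alpha\log t}L\Big)^{(\delta_S-\beta'\kappa_S)/\gamma}
 \big(C't^\alpha\ell(t)\big)^{-\kappa_S}\prod_{j\in I_S}(c_jx_j^{-\alpha})^{\theta_j^S}.
\end{equation}
\end{theorem}

Since $\delta_S=\beta'-\gamma(|I_S|-1)/2$, the exponent of the logarithm equals
\begin{equation}\label{Eq:logexp}
 \frac{\beta'}\gamma(1-\kappa_S)-\frac{|I_S|-1}2 .
\end{equation}

\begin{remark}\label{Rem}
(a) Theorem \ref{Thm1} is Theorem 3.1 of \citet{WL2024} without their hypothesis
$\log\ell(t)=o((\log t)^{1-1/\gamma})$. Their $\beta_{\gamma,I_S,J_S}$ is our $\beta_S^*$, and for
$S=\II$ the two formulas are identical. Their Eq.~(2.2) identifies the tail event with
$\{X_j>tx_j,\ j\in S\}$, as \eqref{Eq:transform} does.

(b) For $m=|S|<d$, their formula has $m$ where \eqref{Eq:const} has $d$. It is then correct provided
that $C$ and $\beta$ are read as
\[
 C_m=C\,\frac{\Gamma(d/2)}{\Gamma(m/2)}\Big(\frac2{\gamma L}\Big)^{(d-m)/2},\qquad
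 \beta_m=\beta-\frac{\gamma(d-m)}2,
\]
the radial parameters that produce the same marginal tail in dimension $m$. Indeed, replacing
$(d,C,\beta)$ by $(m,C_m,\beta_m)$ changes none of the constants in \eqref{Eq:const}. Wang and Ling
use this value of $\beta$ implicitly in the proof of their Theorem 3.2. With the $C$ and $\beta$ of
\eqref{Eq:R}, the printed formula fails even for independent risks (Example \ref{Ex1}).
\end{remark}

For the second theorem, fix $1\le i\le d$. Let $\lambda_i$ be the least value of $\lambda_S$ over
$|S|\ge i$, and let $k_i$ be the least value of $|I_S|$ among the sets attaining it. Put
$\kappa_i=\lambda_i^{\gamma/2}$ and
\begin{gather*}
 \mathcal M_i=\{S\subseteq\II:|S|\ge i,\ \lambda_S=\lambda_i,\ |I_S|=k_i\},\\
 a_i(t)=\big(C't^\alpha\ell(t)\big)^{\kappa_i}
 \Big(\frac{\alpha\log t}L\Big)^{(k_i-1)/2-\beta'(1-\kappa_i)/\gamma}.
\end{gather*}

\begin{theorem}\label{Thm2}
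Assume \eqref{Eq:R} and \eqref{Eq:F}.

\noindent$(a)$ With $b(t)=F_1^\leftarrow(1-1/t)$ we have $\vk X\in\MRV(\alpha,b,\nu,\EE_d^{(1)})$,
where $\nu([\vk 0,\vk x]^c)=\sum_{j=1}^dc_jx_j^{-\alpha}$ for $\vk x>\vk 0$.

\noindent$(b)$ Let $1\le i\le d$ and let $b_i$ be an asymptotic inverse of $a_i$. Then
$\vk X\in\MRV(\alpha\kappa_i,b_i,\nu_i,\EE_d^{(i)})$, where for $|S|\ge i$
\begin{equation}\label{Eq:nu}
 \nu_i(A_{\vk x_S})=
 \begin{cases}
  \Upsilon_S\lambda_S^{\beta_S^*}\prod_{j\in I_S}(c_jx_j^{-\alpha})^{\theta_j^S},&S\in\mathcal M_i,\\
  0,&S\notin\mathcal M_i .
 \end{cases}
\end{equation}
\end{theorem}

\begin{remark}
This is Theorem 3.2 of \citet{WL2024}, again with no condition on $\ell$ and with the constants read
as in Remark \ref{Rem}. The weights $c_j$ in (a) are missing there. We allow infinite coordinates in
every sub-cone because $\nu_i$ can charge them (Example \ref{Ex2}). If $I_S=S$ for all
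$S\in\mathcal M_i$, the measure constructed in the proof does not, and the statement holds equally
on $\EE_d^{(i)}\cap[0,\infty)^d$.
\end{remark}

\section{Example}\label{sec:ex}

\begin{example}[Gaussian copula]\label{Ex1}
Here $\gamma=2$, $L=1/2$, $\beta=d-2$ and $C=2^{1-d/2}/\Gamma(d/2)$. Thus $\delta=-k$, $\beta^*=0$,
$\beta'=-1$ and $C'=(2\pi)^{-1/2}$, and \eqref{Eq:main} becomes
\[
 \pk{\vk X\in tA_{\vk x_S}}\sim
 \frac{p\,(4\pi\alpha\log t)^{(\lambda-k)/2}}{|\Sigma_{II}|^{1/2}\prod_{j\in I}h_j}\,
 (t^\alpha\ell(t))^{-\lambda}\prod_{j\in I}(c_jx_j^{-\alpha})^{h_j}.
\]
For $c_j=1$ this is the formula of \citet{DF2024}. If $\Sigma$ is the identity, then $I=S$,
$\lambda=k$ and $h_j=p=1$ for $j\in S$. We get the product of the marginal tails, as independence
requires. Using $|S|$ in place of $d$ in $\delta$ while keeping $\beta=d-2$ would add a false factor
$(\log t)^{(d-|S|)/2}$.
\end{example}

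\begin{example}[A redundant coordinate]\label{Ex2}
Let $d=3$, $S=\II$, $\Sigma_{12}=0$ and $\Sigma_{13}=\Sigma_{23}=\rho\in[1/2,1/\sqrt2)$. Then
$\vk h=(1,1,0)^\top$, $\vk e=(1,1,2\rho)^\top$ and $\lambda=2$. We have $p=1/2$ if $\rho=1/2$, and
$p=1$ otherwise. For any Weibullian-type radius, $\nu_3(A_{\vk x_S})$ is a positive multiple of
$(x_1x_2)^{-\alpha2^{\gamma/2-1}}$. It does not depend on $x_3$, so $\nu_3$ is carried by
$\{y_3=\infty\}$.
\end{example}

\section{Conclusion}\label{sec:con}

For a non-degenerate elliptical copula with Weibullian-type radius, and tail equivalent regularly
varying margins, the joint tail is asymptotically a constant times a power of $\log t$ times a
product of powers of the marginal tails. Keeping the elliptical estimate in this product form makes
second-order quantile expansions unnecessary, and the growth condition on $\ell$ disappears with
them.

\section{Proofs}\label{sec:proofs}

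\begin{proof}[Proof of Lemma \ref{Lem}]
The function $\phi$ is strictly concave and tends to $-\infty$ as $|\vk h|\to\infty$, so it has a
unique maximiser on the given closed convex cone. There, for $j\in S$, the derivative
$\partial\phi/\partial h_j=2(1-e_j)$ is non-positive, and it vanishes if $h_j>0$. Thus
$\vk e_S\ge\vk 1_S$ and $\vk e_I=\vk 1_I$, and in particular $\vk h\ne\vk 0$. As $\vk h$ vanishes
outside $I$, we get $\Sigma_{II}\vk h_I=\vk 1_I$, $\Sigma_{SS}\vk h_S=\vk e_S$ and
$\norm{\vk e}^2=\vk h^\top\vk e=\lambda=\phi(\vk h)$. Finally, if
$\vk y_S=\vk e_S+\vk w_S\ge\vk 1_S$, then $\vk w_I\ge\vk 0$, and
\[
 \vk y_S^\top\Sigma_{SS}^{-1}\vk y_S
 =\lambda+2\vk h_I^\top\vk w_I+\vk w_S^\top\Sigma_{SS}^{-1}\vk w_S
\]
exceeds $\lambda$ unless $\vk w_S=\vk 0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop}]
\emph{Step 1: an explicit density.} Put $g(r)=r^{\beta+\gamma-d}\exp(-Lr^\gamma)$. By \eqref{Eq:R}
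and l'H\^opital's rule,
\[
 \pk{R>\rho}=(1+o(1))\,C\gamma L\int_\rho^\infty g(r)r^{d-1}\,dr
 \qquad\text{uniformly in }\rho\in[u,\infty].
\]
For a unit vector $\vk\omega$ and $r>0$, the condition $r(A\vk\omega)_S>\vk z_S$ says that
$r>\rho(\vk\omega)$, where $\rho(\vk\omega)=\max_{j\in S}z_j/(A\vk\omega)_j^+$ and $z_j/0=\infty$.
The rows of $A$ are unit vectors, so $\rho(\vk\omega)\ge u$. Take $\rho=\rho(\vk\omega)$ above and
average over the sphere, whose area is $2\pi^{d/2}/\Gamma(d/2)$. In the coordinates
$\vk y=rA\vk\omega$, for which $\norm{\vk y}=r$, this gives
\begin{equation}\label{Eq:density}
 \pk{\vk Z_S>\vk z_S}\sim\frac{C\gamma L\,\Gamma(d/2)}{2\pi^{d/2}|\Sigma|^{1/2}}
 \int_{\{\vk y\in\R^d:\ \vk y_S>\vk z_S\}}g(\norm{\vk y})\,d\vk y .
\end{equation}

\emph{Step 2: rescaling.} Write vectors of $\R^d$ as $(\vk\xi,\vk\eta)$, with $\vk\xi$ indexed by
$I$ and $\vk\eta$ by $\II\setminus I$. If $I=\II$, there is no $\vk\eta$. Put
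$n=\gamma L\lambda^{\gamma/2-1}u^\gamma$ and $N=\lambda n/2$, and substitute
\[
 \vk y=u\big(\vk e+(\vk\xi/n,\ \vk\eta/\sqrt n)\big),\qquad
 d\vk y=u^dn^{-(d+k)/2}\,d\vk\xi\,d\vk\eta .
\]
The hypothesis gives $z_j/u\to1$. Hence, by the mean value theorem,
\[
 0\le s_j(t):=n(z_j/u-1)\ \longrightarrow\
 s_j:=\lambda^{\gamma/2-1}L\lim_{t\to\infty}(z_j^\gamma-u^\gamma),\qquad j\in S .
\]
The domain in \eqref{Eq:density} becomes
\[
 D_t=\big\{\xi_j>s_j(t)\text{ for }j\in I;\quad
 \eta_j>\sqrt n\,(1-e_j)+s_j(t)/\sqrt n\text{ for }j\in S\setminus I\big\}.
\]
As $\vk e_S\ge\vk 1_S$, its indicator converges almost everywhere to that of
$D=\{\vk\xi>\vk s_I,\ \vk\eta_{J_0}>\vk 0\}$. Since $\Sigma^{-1}\vk e=\vk h$ vanishes outside $I$,
we have the exact identity
\[
 \norm{\vk y}^2=\lambda u^2\Big(1+\frac{q_t}N\Big),\qquad
 q_t=\vk h_I^\top\vk\xi+\tfrac12\norm{(\vk\xi/\sqrt n,\vk\eta)}^2 .
\]
Let $a=(\beta+\gamma-d)/2$. Using $L\lambda^{\gamma/2}u^\gamma=2N/\gamma$, we obtain
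\[
 \psi_t:=\frac{g(\norm{\vk y})}{g(u\sqrt\lambda)}
 =\Big(1+\frac{q_t}N\Big)^{a}
 \exp\Big(-\frac{2N}\gamma\Big[\Big(1+\frac{q_t}N\Big)^{\gamma/2}-1\Big]\Big).
\]
As $n,N\to\infty$, this converges pointwise to
$\psi=\exp\big(-\vk h_I^\top\vk\xi-\tfrac12\norm{(\vk 0,\vk\eta)}^2\big)$.

\emph{Step 3: domination.} The eigenvalues of $\Sigma$ are at most its trace $d$, and
$\vk\xi>\vk 0$ on $D_t$. So on $D_t$,
\[
 q_t\ge q_*:=\sum_{j\in I}h_j|\xi_j|+\frac{|\vk\eta|^2}{2d}.
\]
Let $t$ be so large that $N\ge\max(2a,2d+2)$. The inequality $x^{\gamma/2}-1\ge(\gamma/2)\log x$,
followed by Bernoulli's inequality with exponent $N/(2d+2)\ge1$, shows that on $D_t$
\[
 \psi_t\le\Big(1+\frac{q_t}N\Big)^{a-N}\le\Big(1+\frac{q_*}N\Big)^{-N/2}
 \le\Big(1+\frac{q_*}{2d+2}\Big)^{-(d+1)} .
\]
The last function does not depend on $t$. It is integrable on $\R^d$, because $q_*$ grows at least
linearly in $|(\vk\xi,\vk\eta)|$. By dominated convergence,
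\begin{equation}\label{Eq:limit}
 \int_{D_t}\psi_t\ \longrightarrow\ \int_D\psi
 =\frac{(2\pi)^{d/2}|\Sigma|^{1/2}\,p}{(2\pi)^{k/2}|\Sigma_{II}|^{1/2}}
 \prod_{j\in I}\frac{\exp(-h_js_j)}{h_j}.
\end{equation}
To evaluate the $\vk\eta$-integral we used that
$(2\pi)^{-d/2}|\Sigma|^{-1/2}\exp(-\norm{(\vk 0,\vk\eta)}^2/2)$ is the density of $\vk Y$ at
$(\vk 0,\vk\eta)$. It therefore equals $(2\pi)^{-k/2}|\Sigma_{II}|^{-1/2}$ times the conditional
density of $\vk Y_{\II\setminus I}$ at $\vk\eta$ given $\vk Y_I=\vk 0$.

The integral in \eqref{Eq:density} is $\int_{D_t}\psi_t$ multiplied by
\[
 u^dn^{-(d+k)/2}g(u\sqrt\lambda)
 =(\gamma L)^{-(d+k)/2}\lambda^{\beta^*}u^\delta\prod_{j\in I}\exp(-\theta_jLu^\gamma).
\]
Since $\theta_jLu^\gamma+h_js_j=\theta_jLz_j^\gamma+o(1)$, the claim follows from \eqref{Eq:density}
and \eqref{Eq:limit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm1}]
Let $z_j$, $j\in S$, be the thresholds in \eqref{Eq:transform}. They tend to infinity, because
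$\overline G$ is positive everywhere. By \eqref{Eq:margin} and \eqref{Eq:F},
\[
 C'z_j^{\beta'}\exp(-Lz_j^\gamma)\sim\overline F_j(tx_j)\sim\frac{c_jx_j^{-\alpha}}{t^\alpha\ell(t)} .
\]
Taking logarithms gives $z_j\sim v:=(\alpha L^{-1}\log t)^{1/\gamma}$. We may therefore replace
$z_j^{\beta'}$ by $v^{\beta'}$, and get
\begin{equation}\label{Eq:factor}
 \exp(-Lz_j^\gamma)\sim\frac{c_jx_j^{-\alpha}}{C'v^{\beta'}t^\alpha\ell(t)},\qquad j\in S .
\end{equation}
The denominator does not depend on $j$. So each difference $z_j^\gamma-z_l^\gamma$ has a finite
limit, and so does $z_j^\gamma-u^\gamma=\max_{l\in S}(z_j^\gamma-z_l^\gamma)$. Thus Proposition
\ref{Prop} applies. Inserting $u\sim v$ and \eqref{Eq:factor}, and using
$\sum_{j\in I}\theta_j=\kappa$, we find
\[
 \pk{\vk X\in tA_{\vk x_S}}\sim\Upsilon\lambda^{\beta^*}v^{\delta}
 \big(C'v^{\beta'}t^\alpha\ell(t)\big)^{-\kappa}\prod_{j\in I}(c_jx_j^{-\alpha})^{\theta_j},
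\]
which is \eqref{Eq:main}.
\end{proof}

The second theorem follows by comparing rates, as in \citet{DF2024} and \citet{WL2024}. We also
construct the limit measure, and include the standard passage from tail sets to continuity sets
\citep[cf.][Theorem 2.2]{Billingsley1999}.

\begin{proof}[Proof of Theorem \ref{Thm2}]
Put $\mu_t=a_i(t)\pk{\vk X/t\in\cdot\,}$ and let $|S|\ge i$. By \eqref{Eq:main} and
\eqref{Eq:logexp}, $\mu_t(A_{\vk x_S})$ converges to the right side of \eqref{Eq:nu}. Indeed, if
$\lambda_S>\lambda_i$ it equals $t^{-\alpha(\kappa_S-\kappa_i)+o(1)}$. If $\lambda_S=\lambda_i$, it
is equivalent to the first expression in \eqref{Eq:nu} times
$(\alpha L^{-1}\log t)^{(k_i-|I_S|)/2}$.

Every $S\in\mathcal M_i$ has exactly $i$ elements. Otherwise, deleting an element of $I_S$ from $S$
would exclude the unique maximiser in Lemma \ref{Lem}, and give a set of size at least $i$ with a
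smaller $\lambda$. For $S\in\mathcal M_i$ and $j\in I_S$, let $m_j^S$ be the measure on $(0,\infty)$
with $m_j^S((x,\infty))=(c_jx^{-\alpha})^{\theta_j^S}$. Let $m_j^S$ be the unit mass at $\infty$ for
$j\in S\setminus I_S$, and the unit mass at $0$ for $j\notin S$. Then
\[
 \nu_i=\sum_{S\in\mathcal M_i}\Upsilon_S\lambda_S^{\beta_S^*}\;m_1^S\otimes\dots\otimes m_d^S
\]
satisfies \eqref{Eq:nu}, because the term indexed by $S$ charges $A_{\vk x_T}$ with $|T|\ge i$ only
when $T=S$.

The tail sets with $|S|\ge i$ are closed under intersection. Hence the linear span $V$ of their
indicators is closed under products, and $\mu_t(B)\to\nu_i(B)<\infty$ whenever the indicator of $B$
lies in $V$. This applies to the open set $O_\varepsilon$, which is a finite union of such tail
sets. It also applies to finite unions of boxes whose sides are of the form $(x,x']$ or $[0,x]$,
with $0<x<x'\le\infty$ and at least $i$ sides of the first form. Every open $O\subseteq\EE_d^{(i)}$
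is a countable union of these boxes, so $\liminf\mu_t(O)\ge\nu_i(O)$. By the portmanteau theorem,
$\mu_t$ converges weakly to $\nu_i$ on each $O_\varepsilon$. Replacing $t$ by $b_i(t)$ proves (b).

For $i=1$, the family $\mathcal M_1$ consists of all singletons, $a_1=C'/\overline F_1$, and
$\nu_1([\vk 0,\vk x]^c)=C'\sum_jc_jx_j^{-\alpha}$. Since $b$ is an asymptotic inverse of
$1/\overline F_1$, replacing $t$ by $b(t)$ proves (a) with $\nu=\nu_1/C'$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Berman(1992)]{Berman1992}
S.~M. Berman. \emph{Sojourns and Extremes of Stochastic Processes}. Wadsworth \& Brooks/Cole, 1992.

\bibitem[Billingsley(1999)]{Billingsley1999}
P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, second edition, 1999.

\bibitem[Bingham et~al.(1987)]{BGT1987}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular Variation}. Cambridge University
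Press, 1987.

\bibitem[Breitung(1994)]{Breitung1994}
K.~Breitung. \emph{Asymptotic Approximations for Probability Integrals}. Lecture Notes in
Mathematics 1592. Springer, 1994.

\bibitem[Das and Fasen-Hartmann(2024)]{DF2024}
B.~Das and V.~Fasen-Hartmann. On heavy-tailed risks under Gaussian copula: the effects of marginal
transformation. \emph{J. Multivariate Anal.}, 202:105310, 2024. arXiv:2304.05004.

\bibitem[Hashorva(2007)]{H2007}
E.~Hashorva. Asymptotic properties of type I elliptical random vectors. \emph{Extremes},
10:175--206, 2007.

\bibitem[Hashorva(2009)]{H2009}
E.~Hashorva. Asymptotics for Kotz type III elliptical distributions. \emph{Statist. Probab. Lett.},
79, 2009. arXiv:0811.0662.

\bibitem[Hashorva(2010)]{H2010}
E.~Hashorva. On the residual dependence index of elliptical distributions. \emph{Statist. Probab.
Lett.}, 80, 2010. arXiv:0811.3552.

\bibitem[Hashorva(2026)]{H2026}
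E.~Hashorva. Exact tail asymptotics of Dirichlet distributions. arXiv:0904.0144, version dated
31 July 2026.

\bibitem[Hashorva and H\"usler(2003)]{HH2003}
E.~Hashorva and J.~H\"usler. On multivariate Gaussian tails. \emph{Ann. Inst. Statist. Math.},
55:507--522, 2003.

\bibitem[Wang and Ling(2024)]{WL2024}
K.~Wang and C.~Ling. Tail asymptotic of heavy-tail risks with elliptical copula. arXiv:2404.19196,
2024.

\end{thebibliography}

\end{document}
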